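# Grid Misalignment in Demodulated Likelihood Inference for Seasonally Persistent Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The demodulated Whittle likelihood of McCoy, Olhede and Stephens moves the Fourier grid with the proposed spectral pole, so that one ordinate always lies on it. We ask whether the fitted grid ends up aligned with the true pole, and show that it does not. As a function of the pole, the log-likelihood contains a random sinusoid of period $1/N$ and amplitude of order $\sqrt{\log N}$, generated by the two ends of the series. This sinusoid asymptotically determines the offset of the fitted grid. The limit law of the offset is explicit, is wrapped Cauchy after doubling, and does not depend on the true pole. On average the fitted grid is as far from the pole as a grid placed at random. We deduce the large sample distribution of the pole estimator. It has moments of all orders, so the Cauchy limit previously stated for it is incorrect. Profile likelihood intervals with a fixed critical value have coverage tending to zero. Adding a second, interleaved grid cancels the sinusoid.

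## 1 Introduction

In this paper we study where a parameter-dependent Fourier grid settles when its parameter is estimated. For a series of length $N$ with a spectral pole at an unknown frequency $\xi$, McCoy, Olhede and Stephens (2007), henceforth MOS, evaluate the periodogram at the frequencies $\xi+j/N$ and maximize the resulting likelihood. The purpose of this *demodulation* is to align the grid with the pole.

The position of the fitted grid is described by its *offset*, $N\hat\xi$ modulo one. It is natural to ask how closely this follows the true offset. We prove that, whatever the true pole,

$$\tan(2\pi N\hat\xi)\ \xrightarrow{\ \mathcal L\ }\ \sqrt{1+2/\kappa}\ \,\mathcal C,\qquad \kappa=\tan^2(\pi\delta^\star)\left\{1+\frac{2\pi\delta^\star}{\sin(2\pi\delta^\star)}\right\},\tag{1}$$

where $\mathcal C$ is standard Cauchy and $\delta^\star$ is the true persistence parameter. In large samples the likelihood draws a grid at random and then chooses the best point of that grid.

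### 1.1 The Model

Write $e(x)=\exp(2\pi ix)$, and let $\|x\|$ be the distance from $x$ to the integers. We observe $X_0,\dots,X_{N-1}$, with $N$ even, from a real, zero-mean, stationary Gaussian process with spectral density

$$f(\lambda;\psi)=g(\lambda;\theta)\,|2\cos2\pi\lambda-2\cos2\pi\xi|^{-2\delta}.$$

Here $\psi=(\xi,\vartheta)$ and $\vartheta=(\delta,\theta)$, and $\theta$ may include the scale. We assume the following throughout.

- The parameter space is $\Psi=\Xi\times[\delta_-,\delta_+]\times\Theta$. The first two factors are compact intervals in $(0,1/2)$, and $\Theta$ is compact and convex. The true value $\psi^\star$ is an interior point.
- The function $g$ is positive and smooth in $(\lambda,\theta)$, and is even with period one in $\lambda$.
- The map $\theta\mapsto g(\cdot\,;\theta)$ is injective, and the components of $\partial_\theta\log g(\cdot\,;\theta^\star)$ are linearly independent.

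Identifiable GARMA models are covered. On $[0,1/2]$ we write $f=f^\dagger(\lambda;\psi)|\lambda-\xi|^{-2\delta}$, where $f^\dagger$ is smooth and positive. A subscript $\star$ denotes evaluation at $\psi^\star$.

### 1.2 The Periodogram and the Two Likelihoods

Let $Z(\lambda)=N^{-1/2}\sum_tX_te(-\lambda t)$ and $I=|Z|^2$. With $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, put

$$\omega_j=|j|^{2\delta}\quad(j\ne0),\qquad \omega_0^{-1}=\int_{\mathbb R}|x|^{-2\delta}\operatorname{sinc}^2x\,\mathrm dx .$$

The demodulated log-likelihood (MOS, Theorem 1 and Appendix A.4) is

$$\ell(\psi)=\sum_{j=J_1}^{J_2}\{\log\eta_j-\eta_jI(\xi+j/N)\},\qquad \eta_j=\frac{\omega_j}{N^{2\delta}f^\dagger(\xi+j/N;\psi)} .\tag{2}$$

Here $J_1=1-[N\xi]$, $J_2=N/2-1-[N\xi]$ and $[x]=\lfloor x+1/2\rfloor$. Since $\ell$ has jumps, we let $\hat\psi$ be any measurable choice with $\ell(\hat\psi)\ge\sup_\Psi\ell-1/N$.

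We compare $\ell$ with the integrated Whittle log-likelihood, which involves no grid:

$$\ell^W(\psi)=-N\int_0^{1/2}\{\log f+I/f\}\,\mathrm d\lambda .$$

### 1.3 Contributions

1. We show that $\ell-\ell^W$ is, to leading order, a sinusoid in $N\xi$ (Theorem 2), and we find the limit law of its coefficients (Theorem 1).
2. We bound every moment of $N(\hat\xi-\xi^\star)$ (Theorem 3).
3. We determine the law of the fitted offset (Theorem 4). This is the main result.
4. We deduce the distribution of $N(\hat\xi-\xi^\star)$ (Theorem 5).
5. We show that the likelihood ratio diverges under the null hypothesis, and we give a modification of $\ell$ for which it does not (Propositions 1 and 2).

All parameters are estimated jointly, and maximization is over the whole of $\Psi$.

### 1.4 Connections with Earlier Work

Giraitis, Hidalgo and Robinson (2001) prove $N$-consistency for the Whittle estimator restricted to the Fourier grid. They discuss why that restriction obstructs a limit law. Hidalgo and Soulier (2004) and Hidalgo (2005) treat semiparametric estimators, the latter obtaining normality at a slower rate. Chung (1996) proposes a limit law for a time-domain estimator, and Beaumont and Smallwood (2019) review its status. None of these procedures has a grid that moves with the parameter.

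MOS introduce the moving grid. Their Theorem 5 states that $N(\hat\xi-\xi^\star)$ is asymptotically Cauchy. We confirm their rates but not this limit, and we use none of their asymptotic results.

It is well known that the discrete Whittle likelihood joins the end of a series to its beginning. Subba Rao and Yang (2021) give exact formulae for the resulting terms under short memory, where they are bounded in probability. Here the corresponding term diverges, and the estimator maximizes over its phase.

The covariance of Fourier coefficients near a pole is due to Hurvich and Beltrao (1993) and Olhede, McCoy and Stephens (2004). Our preliminary bounds are in the manner of Robinson (1995). We have not found the sinusoid or the law (1) in earlier work.

## 2 Distributional Results for Shifted Grids

### 2.1 The Fourier Transform near the Pole

Let $W$ be standard proper complex Gaussian white noise on $\mathbb R$. Define

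$$\zeta_N(x)=\frac{e(x/2)\,Z(\xi^\star+x/N)}{\{N^{2\delta^\star}f^\dagger_\star(\xi^\star)\}^{1/2}},\qquad \zeta(x)=\int|z|^{-\delta^\star}\operatorname{sinc}(x-z)\,W(\mathrm dz).$$

The following is a functional form of the result of Olhede et al. (2004).

**Lemma 1.** *The process $\zeta_N$ converges in law to $\zeta$, in the topology of uniform convergence on compact sets.*

*Proof.* See Appendix A.1. ∎

### 2.2 The Wrap-Around Statistic

For $v$ of period one, let $\hat v(\tau)=\int_0^1v(\lambda)e(\tau\lambda)\,\mathrm d\lambda$. Write $\tilde X_t=X_{N-1-t}$ for the reversed series, and set

$$H(v)=N\int_0^1v(\lambda)I(\lambda)e(N\lambda)\,\mathrm d\lambda=\sum_{s,t=0}^{N-1}X_s\tilde X_t\,\hat v(s+t+1).$$

If $v$ is a real trigonometric polynomial of degree less than $N$, then $vI$ has degree less than $2N$. Hence

$$\sum_{j=0}^{N-1}(vI)(\xi+j/N)=N\int_0^1vI\,\mathrm d\lambda+2\operatorname{Re}\{e(-N\xi)H(v)\}.\tag{3}$$

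Fix a smooth even function $\phi$ that is non-increasing on $[0,\infty)$, equals one on $[0,1/2]$ and vanishes on $[1,\infty)$. Let $v^L$ be the polynomial with Fourier coefficients $\phi(\tau/L)\hat v(\tau)$.

Let $w=w_\psi$ be the periodic function equal to $1/f$ on $(0,1/2)$ and to zero on $[-1/2,0]$. With $n$ the largest power of two not exceeding $N/4$, define

$$H_N=H(w_\star^n),\qquad R_N(a)=-2\operatorname{Re}\{e(-a)H_N\}.$$

We call the sinusoid $R_N$ the *ripple*.

**Theorem 1. Distribution of the Ripple.** *Uniformly in $a$, and jointly with Lemma 1,*

$$\frac{R_N(a)}{\sqrt{\log N}}\ \xrightarrow{\ \mathcal L\ }\ R(a)=\frac1\pi\left\{\sqrt\kappa\,G_1\cos2\pi a+\sqrt{\kappa+2}\,G_2\sin2\pi a\right\},$$

*where $G_1$ and $G_2$ are standard normal, and $G_1$, $G_2$ and $\zeta$ are independent.*

*Proof.* See Appendix A.3. ∎

**Note I.** Each singularity of $w_\star$ contributes a fixed variance for every octave of distance from the ends of the series. The cusp at the pole gives the terms in $\kappa$. The jumps at frequencies $0$ and $1/2$ give the additional $2$ in the sine coefficient.

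## 3 Asymptotic Properties of the Likelihood and the Fitted Grid

### 3.1 Decomposition of the Likelihood

Put

$$u=N(\xi-\xi^\star),\qquad h=\sqrt N(\vartheta-\vartheta^\star),\qquad D=1+|u|+|h|^2,$$

$$\mathcal K(\psi)=\int_0^{1/2}\{f_\star/f-1-\log(f_\star/f)\}\,\mathrm d\lambda .$$

We write $O_*(x)$ for a quantity bounded in modulus by $x$ times a random variable that does not depend on $\psi$, and each of whose moments is bounded in $N$. Fix $\gamma$ with $\max(1/2,2\delta_+)<\gamma<1$.

**Theorem 2. Decomposition of the Likelihood.** *Uniformly over $\Psi$,*

$$\ell(\psi)=\ell^W(\psi)+R_N(N\xi)+O_*(D^\gamma),\tag{4}$$

$$\ell^W(\psi)=\ell^W(\psi^\star)-N\mathcal K(\psi)+O_*(D^\gamma).\tag{5}$$

*There are constants $c,C>0$ such that $N\mathcal K(\psi)\ge c(D-1)$ and $N\mathcal K(\xi,\vartheta^\star)\le C|u|$.*

*Proof.* See Appendices A.4 and A.5. ∎

Moving $\xi$ by less than one grid spacing therefore costs a bounded amount in $\ell^W$. The same move can gain an amount of order $\sqrt{\log N}$ from the ripple.

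### 3.2 Rates of Convergence

**Theorem 3. Moments of the Estimators.** *For every $p>0$, the quantities $\mathrm E|N(\hat\xi-\xi^\star)|^p$ and $\mathrm E|\sqrt N(\hat\vartheta-\vartheta^\star)|^p$ are bounded in $N$. In particular, no subsequence of $N(\hat\xi-\xi^\star)$ has a Cauchy limit.*

*Proof.* See Appendix A.6. ∎

**Note II.** MOS find that each standardized derivative of the periodogram has limiting variance $2\pi^2/3$, and they treat the covariances between these derivatives as negligible. Already for white noise, the covariance at lag $k$ tends to $-2/k^2$, and these values sum over $k\neq0$ to $-2\pi^2/3$. The cancellation is forced by (3) with $v=1$: the sum of the periodogram over a full grid does not depend on the offset.

### 3.3 The Offset of the Fitted Grid

Let $A_N\in\mathbb R/\mathbb Z$ be the maximizer of $R_N$.

**Theorem 4. Distribution of the Offset.** *We have $\|N\hat\xi-A_N\|=O_p\{(\log N)^{-1/4}\}$. The offset $N\hat\xi$ modulo one converges in law to a variable $A$ with density*

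$$q(a)=\frac{\sqrt{\kappa(\kappa+2)}}{\kappa+1+\cos4\pi a},\qquad a\in\mathbb R/\mathbb Z,$$

*and (1) holds. The distance from the true pole to the fitted grid, in units of the grid spacing, satisfies*

$$\mathrm E\,\|N\hat\xi-N\xi^\star\|\to\tfrac14,\qquad \mathrm P\left(\|N\hat\xi-N\xi^\star\|<\tfrac14\right)\to\tfrac12 .$$

*Proof.* See Appendix A.6. ∎

**Note III.** The last two limits are those of a uniformly placed grid. The density $q$ has its modes at $\pm1/4$, wherever the pole lies. The angle $4\pi A$ is wrapped Cauchy; see Kent and Tyler (1988) for the relation between that law and the direction of a Gaussian vector.

**Note IV.** Let $m\le n$ be a power of two with $\log m/\log N\to1$, for instance of order $N/\log N$. Appendix A.3 shows that $H_N-H(w_\star^m)=o_p(\sqrt{\log N})$. The fitted offset is thus asymptotically a function of the first and last $m$ observations, which can be a vanishing fraction of the sample.

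### 3.4 The Estimator of the Pole

The ripple cancels between two points of the same grid. In the limit, the gain in log-likelihood from moving the pole from $u$ to $u+k$, with $k\in\mathbb Z$, is

$$\Lambda_k(u)=\sum_{j\in\mathbb Z}\left\{\log\frac{\omega_{j-k}}{\omega_j}-(\omega_{j-k}-\omega_j)\,|\zeta(u+j)|^2\right\}.$$

Here $\omega_j$ is evaluated at $\delta^\star$. The series converges in mean square, locally uniformly in $u$. Put

$$p(u)=\mathrm P\{\Lambda_k(u)<0\text{ for all }k\ne0\}.$$

This function depends on the model only through $\delta^\star$.

**Theorem 5. Distribution of the Pole Estimator.** *The function $p$ is a probability density, and $\sum_kp(u+k)=1$ for almost every $u$. Moreover,*

$$\sup_x\left|\mathrm P\{N(\hat\xi-\xi^\star)\le x\}-\int_{-\infty}^xp(u)\,q(u+N\xi^\star)\,\mathrm du\right|\to0 .$$

*As $N$ runs through the even integers, $N(\hat\xi-\xi^\star)$ converges in law if and only if $\xi^\star=1/4$.*

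*Proof.* See Appendix A.7. ∎

**Note V.** The factor $p$ describes the choice of a point on a given grid, the kind of problem considered by Giraitis et al. (2001). The factor $q$ describes the choice of grid. Because of it, maximizing over a continuum does not remove the dependence on the fractional part of $N\xi^\star$.

## 4 Examples

The table evaluates the formulae of Theorem 4. The last column would equal $0.5$ for a uniform offset.

| $\delta^\star$ | $\kappa$ | Cauchy scale in (1) | P($A$ is within $1/8$ of $\pm1/4$) |
|---|---|---|---|
| 0.05 | 0.051 | 6.37 | 0.90 |
| 0.10 | 0.218 | 3.19 | 0.81 |
| 0.20 | 1.23 | 1.62 | 0.65 |
| 0.30 | 5.65 | 1.16 | 0.55 |
| 0.40 | 50.0 | 1.02 | 0.51 |

For monthly data with $\xi^\star=1/12$ and a whole number of years, the pole is a Fourier frequency. Exact alignment is then a *minimum* of the limiting density of the offset.

For a weekly cycle in daily data, $\xi^\star=1/7$. The standardized estimator then has seven different limit laws, one for each residue of $N$ modulo seven.

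## 5 Implications for Profile Likelihood

### 5.1 The Likelihood Ratio

Let $\ell^P(\xi)=\sup_\vartheta\ell(\xi,\vartheta)$.

**Proposition 1.** *Suppose that $N|\xi_N-\xi^\star|=o(\sqrt{\log N})$ and that $N\xi_N\to\alpha$ modulo one. Then*

$$\frac{\ell(\hat\psi)-\ell^P(\xi_N)}{\sqrt{\log N}}\ \xrightarrow{\ \mathcal L\ }\ \max_aR(a)-R(\alpha),$$

*and the limit is almost surely positive. The same holds, with $\alpha=0$, if $\ell^P(\xi_N)$ is replaced by the maximum of $\ell^P$ over the Fourier frequencies in $\Xi$.*

*Proof.* See Appendix A.6. ∎

A profile likelihood confidence set with a fixed critical value therefore has coverage tending to zero. In addition, demodulation improves on the best Fourier-grid fit by a diverging amount even when the true pole is a Fourier frequency. Such an improvement is not by itself evidence that the pole lies off that grid.

### 5.2 Two Interleaved Grids

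Since $R_N(a)+R_N(a+1/2)=0$, one further grid removes the ripple. The device is zero-padding to length $2N$, and it resembles the cycle spinning of Coifman and Donoho (1995).

Let $\ell_{1/2}$ be the sum of $-\{\log f+I/f\}$ over those frequencies $\xi+(j+1/2)/N$ that lie in $(0,1/2)$. Put $\bar\ell=(\ell+\ell_{1/2})/2$.

**Proposition 2.** *Uniformly over $\Psi$, $\bar\ell=\ell^W+O_*(D^\gamma)$. For some $c,C>0$ and all $\xi\in\Xi$,*

$$c|u|-O_*(1)\ \le\ \sup_\Psi\bar\ell-\sup_\vartheta\bar\ell(\xi,\vartheta)\ \le\ C|u|+O_*(1).$$

*Proof.* See Appendix A.6. ∎

The profile sets of $\bar\ell$ thus have diameter $O_p(1/N)$. A sufficiently large fixed critical value gives at least any prescribed coverage below one.

## 6 Discussion

A transformation that depends on the parameter has an approximation error that also depends on the parameter. Here that error is negligible beside the log-likelihood, which is of order $N$. It is not negligible beside the evidence for one offset over another, which is of order one. The maximizer therefore fits the error.

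The separation is only of order $\sqrt{\log N}$, and our bounds are not uniform as $\delta^\star$ approaches $0$ or $1/2$. The results do not contradict the finite sample gains in the simulations of MOS, and we make no claim about the accuracy of the limits at those sample sizes.

## A Appendix: Proofs

Write $d=\delta^\star$ and $\langle x\rangle=1+|x|$, and put

$$r(\lambda)=\min_\pm\|\lambda\pm\xi^\star\|,\qquad F_L(\lambda)=\{r(\lambda)+1/L\}^{-2d}.$$

The constants $c,C>0$ do not depend on $N$, $L$ or $\psi$, and $N$ is taken to be large.

We use three standard facts about Gaussian polynomials of degree at most two and their mean square limits (Janson, 1997):

- Their $L^p$ norms are at most $C_p$ times their $L^2$ norms.
- Their joint cumulants are sums over connected pairings.
- A non-zero element of the second chaos is a weighted sum of independent centred $\chi^2_1$ variables, and so has no atoms.

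### A.1 Preliminary Bounds

For $0\le b<1<a$,

$$\int_0^1r(\nu)^{-b}\langle L\|\nu-\lambda\|\rangle^{-a}\,\mathrm d\nu\le CL^{-1}\{r(\lambda)+1/L\}^{-b}.\tag{A-1}$$

To see this, put $m=r(\lambda)+1/L$. The region $r(\nu)\ge m/4$ contributes at most $Cm^{-b}/L$. Elsewhere $\langle L\|\nu-\lambda\|\rangle\ge3Lm/4$, so the contribution is at most $C(Lm)^{-a}m^{1-b}$. Since $Lm\ge1$, (A-1) follows.

**Lemma A1.** *Let $-1<\beta<1$. Let $v$ be periodic, with $|v^{(k)}(\lambda)|\le\|\lambda-y\|^{\beta-k}$ for $0\le k\le3$ and $\lambda\ne y$. Write $m=\|\lambda-y\|$. Then*

$$|v-v^L|(\lambda)\le CL^{-\beta}(Lm)^{-2}\quad\text{if }m\ge1/L,\qquad |v^L(\lambda)|\le CL^{-\beta}\quad\text{if }m\le2/L,$$

*uniformly for $\beta$ in compact sets.*

*Proof.* We have $v^L=v*K_L$, where $K_L(x)=LK(Lx)$. The Schwartz function $K$ has integral one, and its first two moments vanish. The second bound follows from the rapid decay of $K$.

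For the first, subtract from $v(\lambda-x)$ its quadratic Taylor polynomial in $x$. On $|x|\le m/2$ the remainder is at most $Cm^{\beta-3}|x|^3$. On $|x|>m/2$ use $|K_L(x)|\le CL^{-3}x^{-4}$ together with

$$\int_{|x|>m/2}x^{-4}\left(\|\lambda-x-y\|^\beta+m^{\beta-2}x^2\right)\mathrm dx\le Cm^{\beta-3}.$$

The total is at most $CL^{-\beta}(Lm)^{\beta-3}$. ∎

A *normalized transform* of length $L$ at frequency $\lambda$ is a variable

$$T=\{LF_L(\lambda)\}^{-1/2}\sum_{t=0}^{L-1}c_tX_te(\lambda t),\qquad c_t\equiv1\ \text{ or }\ c_t=t/L,$$

or the same expression in $\tilde X$. This class is closed under complex conjugation.

**Lemma A2.** *There is $\epsilon>0$ such that the following hold for normalized transforms $T,T'$ of lengths $L\le L'$ at frequencies $\lambda,\lambda'$.*

*(a) $|\mathrm ETT'|\le C(L/L')^\epsilon$.*

*(b) If one uses $X$, the other uses $\tilde X$, and $L'\le N/4$, then $|\mathrm ETT'|\le C(LL'/N^2)^\epsilon$.*

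*(c) If both use $X$ and $L=L'=N$, then $|\mathrm ET\overline{T'}|\le C\langle N\|\lambda-\lambda'\|\rangle^{-1/2-\epsilon}$.*

*(d) In addition, $|\mathrm EI(\lambda)/f_\star(\lambda)-1|\le C\langle Nr(\lambda)\rangle^{-1}$.*

*Proof.* In the spectral representation, $T$ is the integral against white noise of a function $\Phi$ with

$$|\Phi(\nu)|\le C\{L/F_L(\lambda)\}^{1/2}\,r(\nu)^{-d}\langle L\|\nu\pm\lambda\|\rangle^{-1}.\tag{A-2}$$

By (A-1), $\|\Phi\|_p\le CL^{1/2-1/p}$ for $1<p<1/d$. Fix $p\in(2,1/d)$. Hölder's inequality, with exponent $p$ for $T$ and its conjugate for $T'$, gives (a) with exponent $1/2-1/p$.

In (b) only lags exceeding $N/2$ occur. We may therefore replace $f_\star$ by $f_\star-f_\star^{N/2}$ in the covariance integral. Lemma A1, applied at each pole, gives $|f_\star-f_\star^{N/2}|\le Cf_\star\langle Nr\rangle^{-1}$. Hölder's inequality with exponents $p$, $p$ and $p/(p-2)$ proves (b).

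For (c), take $0<\epsilon'<1/2-d$. Use (A-1), (A-2) and the inequalities

$$\langle x\rangle^{-1}\langle y\rangle^{-1}\le C\langle |x|+|y|\rangle^{\epsilon'-1}\left(\langle x\rangle^{-1-\epsilon'}+\langle y\rangle^{-1-\epsilon'}\right),\qquad \frac{F_L(\lambda)}{F_L(\lambda')}\le\langle L\|\lambda-\lambda'\|\rangle^{2d}.$$

They give the bound $C\langle N\|\lambda-\lambda'\|\rangle^{d+\epsilon'-1}$.

For (d), the case $Nr(\lambda)\le1$ follows from (a). Otherwise, recall that $\mathrm EI$ is the convolution of $f_\star$ with the Fejér kernel. That kernel is even and at most $C/(Nx^2)$ on $|x|\le1/2$. Use a second order Taylor expansion on $|x|\le r(\lambda)/2$, and $f_\star\le Cr^{-2d}$ elsewhere. Each region contributes at most $Cr(\lambda)^{-1-2d}/N$ to the bias. ∎

Let $\mathcal I$ denote either $I$ or $I'/N$. For $\lambda,\lambda'\in[0,1/2]$ we have $\|\lambda+\lambda'\|\ge|\lambda-\lambda'|$. Part (c) and Isserlis's formula then give

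$$|\operatorname{cov}\{\mathcal I(\lambda),\mathcal I(\lambda')\}|\le CF_N(\lambda)F_N(\lambda')\langle N(\lambda-\lambda')\rangle^{-1-2\epsilon}.\tag{A-3}$$

**Lemma A3.** *Let $I_L$ and $\tilde I_L$ be the periodograms of the first and the last $L$ observations. On any interval of length $1/L$, the supremum of $(I_L+\tilde I_L)/F_L$ has every moment bounded, uniformly in the interval and in $L\le N$. The same is true of*

$$Y_L=\sup_\lambda\,(I_L+\tilde I_L)(\lambda)\,\langle L\|2\lambda\|\rangle^{-2d}.$$

*Proof.* Bound the supremum of the Fourier transform by its value at an endpoint plus the integral of the modulus of its derivative. Lemma A2(a) then gives the first claim.

Since $r(\lambda)+\|2\lambda\|\ge c$,

$$F_L(\lambda)\langle L\|2\lambda\|\rangle^{-2d}\le C\langle Lr(\lambda)\rangle^{-2d}+C\langle L\|2\lambda\|\rangle^{-2d}.\tag{A-4}$$

Summing over the $L$ intervals gives $\mathrm EY_L^p\le C_p\sum_k\langle k\rangle^{-2dp}$. This is finite for all large $p$. ∎

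For $y=\pm\xi^\star$ put $(d_y,f_y)=(d,f_\star^\dagger(\xi^\star))$. For $y=0,1/2$ put $(d_y,f_y)=(0,f_\star(y))$. For test functions of the form $\varphi(a)=e(xa)1_{[0,b)}(a)$, let $\hat\varphi(z)=\int\varphi(a)e(za)\,\mathrm da$ and

$$X^y_L(\varphi)=(f_yL^{1+2d_y})^{-1/2}\sum_{s\ge0}X_s\,e(ys)\,\varphi(s/L).$$

**Lemma A4.** *For $y,y'\in\{\pm\xi^\star,0,1/2\}$, as $L\to\infty$,*

$$\mathrm E\,X_L^y(\varphi)\overline{X_L^{y'}(\varphi')}\to1\{y=y'\}\int|z|^{-2d_y}\hat\varphi(z)\overline{\hat\varphi'(z)}\,\mathrm dz .$$

*Proof.* By (A-2), and (A-1) with $a=3/2$, the frequencies with $L\|\nu+y\|>B$ contribute $O(B^{-1/2})$ to the variance of $X_L^y(\varphi)$. This proves the case $y\ne y'$. If $y=y'$, substitute $\nu=-y+z/L$ and use dominated convergence on $|z|\le B$. Then let $B\to\infty$. ∎

*Proof of Lemma 1.* Take $L=N$, $y=-\xi^\star$ and $\varphi(a)=e(-xa)1_{[0,1)}(a)$. Then $e(x/2)\hat\varphi(z)=e(z/2)\operatorname{sinc}(x-z)$, so the covariances converge to those of $\zeta$. The case $y'=\xi^\star$ shows that the limit is proper. The derivative of $\zeta_N$ has bounded variance on compact sets by Lemma A2(a), which gives tightness. ∎

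### A.2 Dyadic Decomposition

For $L=2,4,\dots,n$, let $v_L=w^L-w^{L/2}$. Its Fourier coefficients are $\chi(\tau/L)\hat w(\tau)$, where $\chi(x)=\phi(x)-\phi(2x)\ge0$. As $w^1$ is constant, $H(w^n)=\sum_LH(v_L)$. Put

$$\mathcal E_L(\lambda)=L^{-2\delta}\langle L\|\lambda-\xi\|\rangle^{-2}+\langle L\|2\lambda\|\rangle^{-2}.$$

A fixed smooth partition of unity separates the singularities of $w$ at $\xi$, $0$ and $1/2$. Lemma A1 gives

$$|w-w^L|+|v_L|+L^{-1}|\partial_\xi v_L|+(\log L)^{-1}|\partial_\vartheta v_L|\le C\mathcal E_L.\tag{A-5}$$

Here we use $\beta=0$ at $0$ and $1/2$. At $\xi$ we use $\beta=2\delta$ for $w$ and $\partial_\theta w$, and $\beta=2\delta-1$ for $\partial_\xi w$. For $\partial_\delta w$ we use $\beta=2\delta-\epsilon'$ with $\epsilon'=\delta_-/\log L$, together with $|\log x|\le x^{-\epsilon'}/\epsilon'$ on $(0,1)$.

Since $2d<1$,

$$L\int_0^1\mathcal E_L(\lambda)\langle L\|2\lambda\|\rangle^{2d}\,\mathrm d\lambda\le C\{1+L^{2(d-\delta)}\}.\tag{A-6}$$

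The same bound holds for the sum of the integrand over any grid of spacing $1/L$.

Only $s,t<L$ contribute to $H(v_L)$. Hence

$$H(v_L)=\int_0^1T_L(\lambda)\tilde T_L(\lambda)\;LF_L(\lambda)v_L(\lambda)e(\lambda)\,\mathrm d\lambda,\tag{A-7}$$

where $T_L$ and $\tilde T_L$ are the normalized transforms of $X$ and $\tilde X$ with $c_t\equiv1$. In particular,

$$|H(v_L)|\le L\int_0^1|v_L|(I_L+\tilde I_L)\,\mathrm d\lambda\le CY_L\{1+L^{2(d-\delta)}\}.\tag{A-8}$$

By (A-5), the derivatives of $H(v_L)$ in $\xi$ and $\vartheta$ obey the same bound multiplied by $L$ and $\log L$ respectively.

### A.3 Proof of Theorem 1

Let $U_L=H(v_L)$ at $\psi=\psi^\star$, so that $H_N=\sum_LU_L$.

**Cumulants.** By (A-4), (A-5) and (A-6), formula (A-7) expresses $U_L$ as the integral of $T_L\tilde T_L$ against a measure of bounded total variation. Lemma A2(b) gives $|\mathrm EU_L|\le C(L/N)^{2\epsilon}$, so $\mathrm EH_N=O(1)$.

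A joint cumulant of $m\ge2$ variables $U_{2^{k_i}}$, or their conjugates, is a finite sum over cyclic pairings. By Lemma A2(a), each term is bounded by $C\prod_i2^{-\epsilon|k_i-k_{i+1}|}$ for some cyclic ordering of the indices. Summing over the indices shows that every cumulant of $(\operatorname{Re}H_N,\operatorname{Im}H_N)$ is $O(\log N)$. The case $m=2$, summed over the largest scales only, also proves Note IV.

Now consider a joint cumulant involving both $H_N$ and values of $\zeta_N$. It vanishes unless exactly two values of $\zeta_N$ occur. In that case the pairings are chains whose two ends are transforms of length $N$, and the sum over scales is $O(1)$.

After division of $H_N$ by $\sqrt{\log N}$, all cumulants of order at least three and all mixed cumulants tend to zero. It remains to prove

$$\frac{\mathrm E|H_N|^2}{\log N}\to\frac{\kappa+1}{2\pi^2},\qquad \frac{\mathrm EH_N^2}{\log N}\to-\frac1{2\pi^2}.\tag{A-9}$$

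These limits give uncorrelated real and imaginary parts with variances $\kappa/(4\pi^2)$ and $(\kappa+2)/(4\pi^2)$, as the theorem requires.

There are $\log N/\log2+O(1)$ scales, and the covariances between scales decay geometrically. It therefore suffices to find the limiting second moments of $(U_L,U_{2^kL})$ for each fixed $k\in\mathbb Z$, as $L\to\infty$ with $L/N\to0$. We then sum over $k$ and divide by $\log2$.

**The scaling limit.** The standard expansion of a Fourier integral at its singularities (Erdélyi, 1956, §2.8) gives, as $\tau\to+\infty$,

$$\hat w_\star(\tau)=\sum_{y\in\{\xi^\star,0,1/2\}}\frac{c_y\,e(y\tau)}{f_y\,\tau^{1+2d_y}}+O(\tau^{-2}),$$

$$c_0=-c_{1/2}=\frac i{2\pi},\qquad c_{\xi^\star}=-\frac{2\,\Gamma(1+2d)\sin\pi d}{(2\pi)^{1+2d}}.$$

The same expansion shows that the autocovariances are $O(\tau^{2d-1})$. The remainder $O(\tau^{-2})$ thus contributes to $U_L$ a term with second moment $O\{L^{-4}(L^{1+2d})^2\}=o(1)$.

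On $a>0$, write $\chi(a)a^{-1-2d_y}=\int K_y(x)e(xa)\,\mathrm dx$ with $K_y$ a Schwartz function. Put $\varphi_x(a)=e(xa)1_{[0,1)}(a)$. Then, in mean square,

$$U_L=\sum_yc_ye(y)\int K_y(x)\,e(x/L)\,X_L^y(\varphi_x)\tilde X_L^y(\varphi_x)\,\mathrm dx+o(1).$$

The two random factors have variance at most $C\langle x\rangle^{2d}$, so dominated convergence applies. By Lemmas A4 and A2(b), the joint second moments of the $U_{2^kL}$ converge to those of

$$\sum_yc_ye(y)\iint_{a,b>0}\frac{\chi\{2^{-k}(a+b)\}}{(a+b)^{1+2d_y}}\,\mathcal X^y(\mathrm da)\,\tilde{\mathcal X}^y(\mathrm db).$$

The six Gaussian noises here are independent. For $y=0,1/2$ they are real white noises. For $y=\xi^\star$ they are proper complex noises with spectral density $|z|^{-2d}$, that is, with covariance kernel

$$c'|a-a'|^{2d-1},\qquad c'=2(2\pi)^{2d-1}\Gamma(1-2d)\sin\pi d .$$

**The constants.** We use $\sum_k\chi(2^{-k}x)=1$ for $x>0$, and $\int_0^\infty\chi(x)\,\mathrm dx/x=\log2$.

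The terms with $y=0$ and $y=1/2$ are purely imaginary. For each of them, the covariances summed over $k$ equal

$$\frac1{4\pi^2}\iint\frac{\chi(a+b)}{(a+b)^2}\,\mathrm da\,\mathrm db=\frac{\log2}{4\pi^2}.$$

Together they contribute $1/(2\pi^2)$ to the first limit in (A-9) and $-1/(2\pi^2)$ to the second.

The term with $y=\xi^\star$ is proper, so it contributes only to the first limit. The reflection formula gives $|c_{\xi^\star}|c'=(d/\pi)\tan\pi d$. The covariances summed over $k$ equal $\int\chi(a+b)\,\mathrm d\mu$, where $\mu$ is the measure on $(0,\infty)^4$ with density

$$\left(\frac d\pi\tan\pi d\right)^2\frac{|a-a'|^{2d-1}\,|b-b'|^{2d-1}}{\{(a+b)(a'+b')\}^{1+2d}}.$$

This measure is invariant under dilations. Inserting $1=\int_0^\infty\chi(ta)\,\mathrm dt/(t\log2)$ and rescaling shows that $\int\chi(a+b)\,\mathrm d\mu=\int\chi(a)\,\mathrm d\mu$.

The derivative in $b$ of $\{|b-t|/(a+b)\}^{2d}$ is $\pm2d(a+t)|b-t|^{2d-1}(a+b)^{-1-2d}$. Hence

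$$Q(a,t):=\frac d\pi\tan\pi d\int_0^\infty\frac{|b-t|^{2d-1}}{(a+b)^{1+2d}}\,\mathrm db=\frac{\tan\pi d}{2\pi}\cdot\frac{1+(t/a)^{2d}}{a+t}.$$

Integrating out $b$ and $a'$, we obtain

$$\frac1{\log2}\int\chi(a)\,\mathrm d\mu=\int_0^\infty Q(1,t)Q(t,1)\,\mathrm dt=\frac{\tan^2\pi d}{4\pi^2}\int_0^\infty\frac{2+t^{2d}+t^{-2d}}{(1+t)^2}\,\mathrm dt=\frac\kappa{2\pi^2}.$$

The last step uses $\int_0^\infty t^{\pm2d}(1+t)^{-2}\,\mathrm dt=2\pi d/\sin2\pi d$. This proves (A-9). ∎

### A.4 Proof of Equation (4)

Put $\rho=|\vartheta-\vartheta^\star|$. Call $\psi$ *near* if $\rho\le1/\log N$, and *far* otherwise. For near $\psi$, the quantity $N^{|\delta-d|}$ is bounded. For far $\psi$, we have $D\ge N/\log^2N$, and so

$$N^{\max(1/2,\,2d)}\log N\le CD^\gamma.\tag{A-10}$$

For $J\asymp N$, Stirling's formula gives

$$\sum_{j=1}^J\log(j/N)=N\int_0^{J/N}\log x\,\mathrm dx+\tfrac12\log N+O(1).$$

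The two sides of the pole thus leave an excess of $2\delta\log N$ in $\sum_{j\neq0}\log\eta_j$. This cancels against $\log\eta_0=-2\delta\log N+O(1)$. Since $f^\dagger$ is smooth,

$$\sum_j\log\eta_j=-N\int_0^{1/2}\log f\,\mathrm d\lambda+O(1)$$

uniformly in $\psi$.

The sum $\sum_j\eta_jI(\xi+j/N)$ differs from $\sum_{j=0}^{N-1}(wI)(\xi+j/N)$ by $\eta_0I(\xi)$, and by at most one ordinate within $1/N$ of $0$ or $1/2$. By Lemma A3, these terms are $O_*\{1+N^{2(d-\delta)}\}$. By (A-5) and (A-6), replacing $w$ by $w^n$ causes an error of the same order, both in the sum and in $N\int wI$. Identity (3) now gives

$$\ell(\psi)=\ell^W(\psi)-2\operatorname{Re}\{e(-N\xi)H(w_\psi^n)\}+O_*\{1+N^{2(d-\delta)}\}.$$

The error is $O_*(D^\gamma)$ for both near and far $\psi$.

It remains to replace $H(w_\psi^n)$ by $H_N$. For far $\psi$, both are $O_*(N^{2d}\log N)$ by (A-8), and (A-10) applies. For near $\psi$, use (A-8) and its derivative bounds along the segment from $\psi^\star$ to $\psi$:

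$$|H(w_\psi^n)-H_N|\le C\sum_LY_L\min\left\{1,\frac{L|u|}N+\rho\log N\right\}\le C\sum_LY_L\left\{\left(\frac{L|u|}N\right)^{1/2}+\rho\log N\right\}.$$

By Minkowski's inequality this is $O_*(|u|^{1/2}+\rho\log^2N)=O_*(D^{1/2})$. ∎

### A.5 Proof of Equation (5) and the Bounds on $\mathcal K$

Put $x=f_\star/f$ and $s=N(\lambda-\xi^\star)$. Then

$$\ell^W(\psi)-\ell^W(\psi^\star)+N\mathcal K(\psi)=-\int(x-1)(I/f_\star-1)\,\mathrm ds .$$

**The range $|s|\le1$.** The integrand equals $(1/f-1/f_\star)(I-f_\star)$. On this range $1/f\le C(\langle u\rangle/N)^{2\delta}$ and $1/f_\star\le CN^{-2d}$. Also $\int_{-1}^1(I+f_\star)\,\mathrm ds=O_*(N^{2d})$. The contribution is therefore $O_*(\langle u\rangle^{2\delta})$ for near $\psi$ and $O_*(N^{2d})$ for far $\psi$.

**The range $|s|>1$.** Divide it into blocks $m\le\pm s\le2m$, with $m=1,2,4,\dots$ and $m\le N$. By (A-3) and Lemma A2(d), the integral of $I/f_\star-1$ over a subinterval of length $l$ in a block has $L^2$ norm at most $C\sqrt l$. Its $L^p$ norm is then at most $C_p\sqrt l$.

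Let $M_m$ be the largest modulus of such an integral within the block. Kolmogorov's continuity criterion, applied after rescaling the block, gives $\|M_m\|_p\le C_p\sqrt m$. On integrating by parts, the block contributes at most $M_mV_m$. Here $V_m$ is the supremum of $|x-1|$ plus the total variation of $x$ on the block.

For far $\psi$ we have $V_m\le C(N/m)^{2d}$, and the sum over blocks is covered by (A-10). For near $\psi$, write

$$x=|1-u/s|^{2\delta}\cdot|s/N|^{2(\delta-d)}\cdot(f_\star^\dagger/f^\dagger).\tag{A-11}$$

In the norm defining $V_m$, the three factors differ from one by at most

$$C\min\{|u|/m,(|u|/m)^{2\delta}\},\qquad C\rho\log(2N/m),\qquad C(|u|/N+\rho).$$

The last two quantities are bounded. Hence $V_m\le C\{(|u|/m)^\gamma+\rho\log(2N/m)\}$. Since $\gamma>1/2$,

$$\sum_mM_mV_m=O_*(|u|^\gamma+\rho\sqrt N)=O_*(D^\gamma).$$

This proves (5).

**Lower bound on $\mathcal K$.** We must show that $\mathcal K\ge c(|\Delta|+\rho^2)$, where $\Delta=\xi-\xi^\star$. By Fatou's lemma $\mathcal K$ is lower semicontinuous, and it vanishes only at $\psi^\star$. By compactness it suffices to work in a small neighbourhood of $\psi^\star$.

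The components of $\partial_\vartheta\log f_\star$ are linearly independent, because only the $\delta$ component is unbounded. They remain independent in $L^2$ of some compact set that avoids $\xi^\star$. A Taylor expansion on that set gives $\mathcal K\ge c\rho^2-C\Delta^2$.

Between $\xi$ and $\xi^\star$, the function $\log x$ is monotone in $\lambda$, with slope at least $2\delta_-/|\Delta|$ in modulus. So $|\log x|\ge\delta_-/2$ on at least half of that interval, and $\mathcal K\ge c|\Delta|$. The two inequalities together give the claim.

**Upper bound on $\mathcal K$.** At $\vartheta=\vartheta^\star$, (A-11) reads $x=x_1\{1+O(|u|/N)\}$, with $x_1=|1-u/s|^{2d}$. By scaling, $\int_{\mathbb R}(x_1-1-\log x_1)\,\mathrm ds$ is a finite multiple of $|u|$. The integral of $x_1$ over the range of $s$ is $O(N)$, so the remaining factor adds $O(|u|)$. ∎

### A.6 Proofs of Theorems 3 and 4 and the Propositions

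**Theorem 3.** Choose $\xi'$ with $N\xi'=A_N$ modulo one and $N|\xi'-\xi^\star|\le1$. Compare $\ell(\hat\psi)$ with $\ell(\xi',\vartheta^\star)$ by means of Theorem 2. With $\hat D=D(\hat\psi)$, we obtain

$$\{R_N(A_N)-R_N(N\hat\xi)\}+c\hat D\le O_*(1)\,\hat D^\gamma .$$

Both terms on the left are non-negative, and $\gamma<1$. Hence $\hat D=O_*(1)$, which gives the moment bounds. By Fatou's lemma, every limit law has finite moments. ∎

**Theorem 4.** The same inequality now gives

$$4|H_N|\sin^2\{\pi(N\hat\xi-A_N)\}=R_N(A_N)-R_N(N\hat\xi)=O_*(1).$$

By Theorem 1, $|H_N|/\sqrt{\log N}$ converges in law to an almost surely positive variable. This proves the first claim.

Also by Theorem 1, $2\pi A_N$ converges in law to the polar angle of $(\sqrt\kappa\,G_1,\sqrt{\kappa+2}\,G_2)$. The tangent of that angle has the law in (1). Integrating out the radius gives

$$q(a)=\frac{\sqrt{\kappa(\kappa+2)}}{(\kappa+2)\cos^22\pi a+\kappa\sin^22\pi a},$$

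which is the stated density.

Finally, $q$ has period $1/2$, and $\|x\|+\|x+1/2\|=1/2$. So for every $\alpha$, the variable $\|A-\alpha\|$ has a continuous law symmetric about $1/4$. The last two limits follow by passing to subsequences along which $N\xi^\star$ converges modulo one. ∎

**Proposition 1.** Theorem 2 and Young's inequality give, uniformly in $\xi$,

$$-C|u|-O_*(1)\ \le\ \ell^P(\xi)-\ell^W(\psi^\star)-R_N(N\xi)\ \le\ -c|u|+O_*(1).\tag{A-12}$$

Hence

$$\ell(\hat\psi)-\ell^P(\xi_N)=\max_aR_N(a)-R_N(N\xi_N)+o_p(\sqrt{\log N}).$$

Likewise, the maximum of $\ell^P$ over the Fourier frequencies is $\ell^W(\psi^\star)+R_N(0)+O_*(1)$. Now apply Theorem 1. The limit is positive because $A$ has no atoms. ∎

**Proposition 2.** For midpoints, Stirling's formula gives

$$\sum_{j=0}^{J-1}\log\{(j+\tfrac12)/N\}=N\int_0^{J/N}\log x\,\mathrm dx+O(1),$$

and there is no ordinate on the pole. The argument of A.4 therefore gives $\ell_{1/2}=\ell^W+R_N(N\xi+1/2)+O_*(D^\gamma)$. The two ripples cancel in $\bar\ell$. The analogue of (A-12) then holds without $R_N$, and this gives the stated inequalities. ∎

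### A.7 Proof of Theorem 5

**Comparison within one grid.** Fix $k\in\mathbb Z$, and restrict $(u,h)$ to a compact set. Let $\Lambda_{N,k}(u,h)=\ell(\xi+k/N,\vartheta)-\ell(\xi,\vartheta)$. The two likelihoods use the same frequencies $\lambda_j=\xi+j/N$. If $x_j$ is the ratio of their weights at $\lambda_j$, then

$$\Lambda_{N,k}=\sum_j\{\log x_j-(x_j-1)\eta_jI(\lambda_j)\},\qquad x_j=\frac{\omega_{j-k}}{\omega_j}\{1+O(1/N)\}.$$

Both $x_j-1$ and its derivatives in $(u,\vartheta)$ are $O(1/\langle j\rangle)$. Also $\eta_jF_N(\lambda_j)\asymp1$, $\partial_u\log\eta_j=O(1/N)$ and $\partial_\vartheta\log\eta_j=O(\log N)$.

By the first part of Lemma A3, setting $h=0$ changes the sum by $O_p(N^{-1/2}\log^2N)$, uniformly. We may also discard a bounded number of extreme terms, each $O_p(1/N)$, so that the range of $j$ does not depend on $u$.

For $|j|>J$ with $J$ large, write the $j$th term as

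$$(\log x_j-x_j+1)-(x_j-1)\{\eta_j\mathrm EI(\lambda_j)-1\}-(x_j-1)\eta_j\{I(\lambda_j)-\mathrm EI(\lambda_j)\}.$$

The first two parts are $O(j^{-2})$, the second by Lemma A2(d). By (A-3), the sum of the third parts over any set of such $j$ has variance $O(1/J)$, and so does its derivative in $u$. By the Sobolev inequality on an interval, the supremum over $u$ of any such tail sum has second moment $O(1/J)$, uniformly in $N$.

By Lemma 1, finite sums converge in law to the corresponding sums in $\Lambda_k$. The tail bound passes to the limit by Fatou's lemma. Thus the series defining $\Lambda_k$ converges as stated, and $\Lambda_{N,k}(u,h)$ converges in law to $\Lambda_k(u)$, locally uniformly and jointly in $k$. By Theorem 1 this convergence is joint with $A_N\to A$, and $A$ is independent of $(\Lambda_k)$.

**Absence of ties.** For fixed $u$, let

$$\zeta_j^\circ=\int|z|^{d}\operatorname{sinc}(u+j-z)\,W(\mathrm dz),$$

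which is well defined because $d<1/2$. Integer translates of $\operatorname{sinc}$ are orthonormal, so $\mathrm E\,\zeta(u+i)\overline{\zeta_j^\circ}=1\{i=j\}$. It follows that

$$\operatorname{cov}\{\Lambda_k(u),|\zeta_j^\circ|^2\}=\omega_j-\omega_{j-k}.$$

For $k\ne0$ this is non-zero when $j$ is large. Hence $\Lambda_k(u)$ is a constant plus a non-zero element of the second chaos, and $\mathrm P\{\Lambda_k(u)=0\}=0$.

Reindexing the series gives $\Lambda_{-k}(u+k)=-\Lambda_k(u)$. So at most one point $u$ of each coset of $\mathbb Z$ satisfies $\Lambda_k(u)<0$ for all $k\ne0$. In particular, $\sum_kp(u+k)\le1$.

**Identification of the limit.** Take a subsequence along which $N\xi^\star\to\alpha$ modulo one. By Theorem 3, we may pass to a further subsequence along which $N(\hat\xi-\xi^\star)$ converges in law to some $U$, jointly with the limits above.

Theorem 4 gives $U\in A-\alpha+\mathbb Z$. The definition of $\hat\psi$, together with tightness of $\sqrt N(\hat\vartheta-\vartheta^\star)$, gives $\Lambda_k(U)\le0$ for all $k$. Since $A$ is independent of $(\Lambda_k)$, there are almost surely no ties on $A-\alpha+\mathbb Z$. Therefore $U$ is the unique point of that coset at which $\Lambda_k<0$ for all $k\ne0$.

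Conditioning on $A$ gives, for every Borel set $B$,

$$\mathrm P(U\in B)=\int_0^1q(a)\sum_{u\in B\cap(a-\alpha+\mathbb Z)}p(u)\,\mathrm da=\int_Bp(u)\,q(u+\alpha)\,\mathrm du .$$

Taking $B=\mathbb R$ and using $q>0$ shows that $\sum_kp(u+k)=1$ almost everywhere. Thus $p$ is a probability density. Every subsequence has a further subsequence of the kind just considered, the limit laws are continuous, and $q$ is uniformly continuous. The uniform approximation in the theorem follows.

The limit law reduced modulo one has density $q(\cdot+\alpha)$, and $q$ has least period $1/2$. So two values of $\alpha$ give the same law exactly when they agree modulo $1/2$. Convergence in law over all even $N=2M$ is therefore equivalent to convergence of $4M\xi^\star$ modulo one. This holds if and only if $4\xi^\star$ is an integer, that is, $\xi^\star=1/4$. ∎
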